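# SGD at the Edge of Stability: The Exact Sharpness Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch stochastic gradient descent (SGD) with step size $\eta$ keeps the sharpness below the threshold $2/\eta$. Liao, Kolomvaki and Kyrillidis derived the value $\eta\beta\sigma_u^2/(4\alpha)$ for this gap, where $\alpha$ is the rate of progressive sharpening, $\beta$ the strength of self-stabilization, and $\sigma_u^2$ the noise variance along the top Hessian eigenvector. They assume frozen coefficients, a stationary distribution and mean-field decorrelation, and they control SGD for $O(1/\epsilon)$ steps, where $\epsilon\asymp\eta\sqrt\alpha$.

We determine the gap for the SGD iterates themselves, in a smooth valley, without these three hypotheses. The time-averaged gap is $\eta\beta(\sigma_u^2+2\sigma_s^2)/(4\alpha)$, where $\sigma_s^2$ is the noise variance along the sharpness gradient. For isotropic noise this is three times the mean-field value. The result holds over $\Theta(\epsilon^{-2})$ steps, covers noise variances from about $\epsilon^4$ to about $\epsilon^2$, and extends to several eigenvalues at the threshold. For strong noise we also identify the distribution of the gap, which is a Gamma law.

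## 1 Introduction

**Motivation.** The sharpness $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$ of a network trained by gradient descent (GD) typically climbs to $2/\eta$ and stays there [5]. Damian et al. [7] explained this *Edge of Stability* (EoS) by a feedback loop: excess sharpness amplifies an oscillation, and the oscillation lowers the sharpness through the third derivative of the loss. Under SGD the plateau is lower and depends on the batch size [2, 5].

Liao et al. [11] added gradient noise to this loop. Their Theorem 1 couples SGD to a reduced model for $c/\epsilon$ steps, with constant failure probability. Their Theorem 2 gives the gap $\eta\beta\sigma_u^2/(4\alpha)$, provided that the model has constant coefficients, is stationary, and decorrelates the sharpness from the oscillation amplitude.

**Problem Statement.** One self-stabilization cycle already takes on the order of $1/\epsilon$ steps, so this coupling does not reach equilibrium. Decorrelation is also a strong hypothesis about two variables that drive each other. This leaves a question:

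> *What sharpness does SGD maintain over many cycles, when nothing is assumed about its distribution?*

**Main Contributions.** We answer it for losses with a smooth valley. Below, $\sigma^2$ is the scale of the noise variance.

1. **Long-Horizon Coupling (Section 4.1).** SGD stays at the edge for $\Theta(\epsilon^{-2})$ steps, long enough for the landscape to change by order one. The failure probability is smaller than every power of $\epsilon$. The variance may be as large as $\epsilon^2/\log^5(1/\epsilon)$, compared with $O(\epsilon^3)$ in [11].

2. **Exact Sharpness Gap (Section 4.2).** The time-averaged sharpness lies below $2/\eta$ by the time average of
$$\Delta=\frac{\eta\beta\,(\sigma_u^2+2\sigma_s^2)}{4\alpha}.\tag{1}$$
At $\sigma^2\asymp\epsilon^3$ the error in the mean is $O(\epsilon^2)$, the accuracy that [11] obtains conditionally. A matrix version covers several eigenvalues at the threshold.

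3. **Distribution of the Gap (Section 4.3).** For $\sigma^2\gg\epsilon^3$ and one eigenvalue at the threshold, we compute every moment of the gap. For several eigenvalues, we bound the gap of the largest one above and below to within a constant factor.

4. **The Mean-Field Error (Section 5).** In the model of [11], the correlation that is assumed negligible equals $2\eta^2\sigma_s^2$ to leading order.

## 2 Preliminaries

**Setup.** SGD on $\mathbb R^d$ is the recursion
$$\theta_{t+1}=\theta_t-\eta\,(\nabla L(\theta_t)+\xi_t),\qquad \mathbb E_t\,\xi_t=0,$$
where $\mathbb E_t$ conditions on the history before $\xi_t$ is drawn. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, $\partial$ for differentials, and $\mathrm{Sym}_k$ for the symmetric $k\times k$ matrices.

**The valley.** We use the scaling of Berthier [3],
$$L=f+\epsilon^2h,$$
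with $f,h\in C^\infty(\mathbb R^d)$ and $\eta$ fixed, and $\epsilon\to0$. The gradient of $f$ vanishes on a smooth, possibly curved, submanifold $\Gamma$. For $p\in\Gamma$, let $H(p)=\nabla^2f(p)$ and let $P(p)$ be the orthogonal projection onto $T_p\Gamma$.

Fix $k\ge1$, and let $U(p)\in\mathbb R^{d\times k}$ be an orthonormal frame for the span of the top $k$ eigenvectors of $H(p)$. Put
$$Y(p)=U^\top HU-\tfrac2\eta I,\qquad \mathcal M=\{p\in\Gamma:Y(p)=0\}.$$
For $\theta$ near $\Gamma$, let $p(\theta)$ be the nearest point of $\Gamma$. Functions on $\Gamma$ are evaluated at $\theta$ through $p(\theta)$. The oscillating coordinate is $x(\theta)=U^\top(\theta-p)$, and $x_t=x(\theta_t)$.

**The constrained trajectory.** Assumptions 1 and 2 below make $\mathcal M$ a manifold. Fix a solution $\vartheta:[0,\tau]\to\mathcal M$ of $\dot\vartheta=-\eta\nabla_{\mathcal M}h(\vartheta)$, and set
$$\theta_t^\dagger=\vartheta(\epsilon^2t),\qquad \mathscr T=\lfloor\tau/\epsilon^2\rfloor.$$
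This is the continuous-time form of the projected gradient descent in [7, 11]. Its image is a point or an embedded arc. We shrink $\Gamma$ to a contractible neighborhood of this image, so that $U$ can be chosen smoothly. All assumptions are needed only near the image.

**Background: the predicted dynamics.** With frozen coefficients and $k=1$, the model of [11] is
$$\hat x_{t+1}=-(1+\eta\hat y_t)\hat x_t-\tfrac{\eta\kappa}{2}\hat x_t^2-\eta\langle u,\xi_t\rangle,\qquad
\hat y_{t+1}=\hat y_t+\tfrac{\eta\beta}{2}(\delta^2-\hat x_t^2)-\eta\sqrt\beta\,\langle s,\xi_t\rangle.\tag{2}$$
Here $u$ is the top eigenvector, $s\perp u$ is the unit direction of the sharpness gradient, $\kappa=\langle\nabla S,u\rangle$, and $\delta^2=2\alpha/\beta$. The variable $\hat y$ represents $S-2/\eta$.

## 3 The Energy Balance of EoS under SGD

This section is heuristic. It uses (2) with $\kappa=0$ and drops higher-order terms.

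*Stage 1: The moment that does not close.* The amplitude satisfies
$$\mathbb E_t\hat x_{t+1}^2-\hat x_t^2\approx2\eta\,\hat y_t\hat x_t^2+\eta^2\sigma_u^2.$$
This determines the average of $\hat y\hat x^2$. The mean-field step in [11] replaces that average by a product of averages.

*Stage 2: Cancellation.* The same moment appears with the opposite sign in
$$\tfrac2\beta\big(\mathbb E_t\hat y_{t+1}^2-\hat y_t^2\big)\approx2\eta\,\hat y_t(\delta^2-\hat x_t^2)+2\eta^2\sigma_s^2.$$
The energy $\hat x^2+2\hat y^2/\beta$ therefore has drift $2\eta\delta^2\hat y+\eta^2(\sigma_u^2+2\sigma_s^2)$, which is affine in $\hat y$. If the energy stays bounded, this drift averages to zero, and (1) follows.

*Stage 3: Confinement.* The main work is to bound the energy. A state of high energy is of one of three kinds:

- If $\hat y$ is very negative, the energy decreases.
- If $|\hat x|$ is large, then $\hat y$ decreases quickly.
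- If $\hat y$ is very positive and $\hat x$ is small, the noise moves $\hat x$ off the unstable axis, and it then grows.

We combine these three effects in one Lyapunov function.

## 4 Main Theoretical Results

Let $\Sigma(\theta)$ denote the covariance of the gradient noise at $\theta$.

**Definition 1 (Landscape Parameters).** For $p\in\Gamma$, define $J:\mathbb R^d\to\mathrm{Sym}_k$ by $Jv=U^\top\nabla^3f(p)[Pv]\,U$, with adjoint $J^*$. Set
$$\alpha=-\epsilon^2J\nabla h,\qquad \beta=JJ^*,\qquad D=2\beta^{-1}\alpha,\qquad \delta^2=\operatorname{tr}D,\qquad Q=J^*\beta^{-1}J,$$
$$\sigma_u^2=\operatorname{tr}(U^\top\Sigma U),\qquad \sigma_s^2=\operatorname{tr}(Q\Sigma),\qquad \Delta=\frac{\eta\,(\sigma_u^2+2\sigma_s^2)}{2\delta^2}.$$

For $k=1$, we have $J=\sqrt\beta\,s^\top$, where $\sqrt\beta\,s$ is the gradient of $\lambda_{\max}(H)$ along the valley. Then $\sigma_s^2=s^\top\Sigma s$, and $\Delta$ is given by (1). Liao et al. assume that the part of $\nabla S$ orthogonal to $u$ lies in the kernel of the Hessian. We allow it to have other components, and these do not enter $\alpha$ or $\beta$.

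Fix $K\ge1$. Throughout,
$$\ell=\log(1/\epsilon),\qquad R=\frac{\sigma^2}{\epsilon^2}+\epsilon\sqrt{\log\Big(3+\frac{\epsilon^3}{\sigma^2}\Big)}.$$

**Assumption 1 (Valley and Eigengap).** On $\Gamma$, we have $H\succeq0$, $\ker H(p)=T_p\Gamma$, and $\lambda_k(H)>\lambda_{k+1}(H)$.

**Assumption 2 (Progressive Sharpening).** On $\Gamma$, the map $J$ is onto and $D\succ0$. For $k=1$ this says $\alpha>0$.

**Assumption 3 (Gradient Noise).** While $\theta_t$ is in a fixed neighborhood of the constrained trajectory,
$$\mathbb E_t\,\xi_t\xi_t^\top=\Sigma(\theta_t),\qquad \mathbb E_t\exp\big(|\xi_t|^2/(K\sigma^2)\big)\le2.$$
Moreover, $\|\Sigma\|_{C^2}\le K\sigma^2$ there, and $U^\top\Sigma U\succeq(\sigma^2/K)I$ on $\mathcal M$.

**Assumption 4 (Scaling).** We have $|\theta_0-\theta_0^\dagger|\le KR$ and $\epsilon^4\le\sigma^2\le\epsilon^2/\ell^5$. If $k\ge2$, we also require $\sigma^2\ge\epsilon^3/K$.

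Assumption 3 holds with $\sigma^2=1/b$ for batches of size $b$ drawn with replacement, if the sample losses are locally bounded in $C^3$ and their gradient covariance is uniformly nondegenerate on the top eigenspace. The tail bound is then Hoeffding's inequality. The largest noise allowed in [11] is $\sigma^2\asymp\epsilon^3$, and there $R\asymp\epsilon\asymp\delta$.

Our setting contains the model (2), for which the gap in [11] is computed (see Section 5). It does not contain every landscape allowed by the coupling theorem of [11]. That theorem permits other Hessian eigenvalues of order $\epsilon$ and needs only two moments of the noise. Here the other eigenvalues of $H$ are zero or lie anywhere in a compact subset of $(0,2/\eta)$.

Constants $c,C>0$ depend only on $d,f,h,\eta,\vartheta$ and $K$. All statements are for sufficiently small $\epsilon$.

### 4.1 Long-Horizon Coupling Theorem

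**Theorem 1 (Long-Horizon Coupling).** Under Assumptions 1–4, there is an event $\mathcal G$ of probability at least $1-\exp(-c\ell^2)$ on which, for all $t\le\mathscr T$,
$$\operatorname{dist}(\theta_t,\mathcal M)+|S(\theta_t)-2/\eta|\le CR\ell^2,\tag{Confinement}$$
$$|\theta_t-\theta_t^\dagger|\le C\big(R\ell^2+\sigma\ell\sqrt t\,\big).\tag{Deviation}$$
Write $\mathbb E_{\mathcal G}=\mathbb E[\,\cdot\mid\mathcal G]$. For all $t\le\mathscr T$ and every $C^2$ function $F$ on a fixed neighborhood of the trajectory,
$$\mathbb E_{\mathcal G}\exp\big(c\operatorname{dist}(\theta_t,\mathcal M)/R\big)\le C,\qquad \big|\mathbb E_{\mathcal G}F(\theta_t)-F(\theta_t^\dagger)\big|\le CR\,\|F\|_{C^2}.\tag{Moments}$$

The proof is in Appendices B and C. We condition on $\mathcal G$ because nothing is assumed about the loss far from the trajectory.

### 4.2 The Exact Sharpness Gap

For $k=1$, put $S_*=S$. For $k\ge2$, put
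$$S_*(\theta)=\big\langle UDU^\top,\nabla^2L(\theta)\big\rangle/\delta^2.$$
This is a weighted mean of the curvatures in the oscillating directions, and $S_*\le S$. For a window $t_0\le t<t_0+T$ with $t_0+T\le\mathscr T$, an overline denotes the average over the window.

**Theorem 2 (Exact Sharpness Gap).** Under Assumptions 1–4, for every window,
$$\mathbb E_{\mathcal G}\,\overline{S_*(\theta_t)}=\frac2\eta-\overline{\Delta(\theta_t^\dagger)}+O\Big(\frac{R^2}{\epsilon^2T}\Big),\tag{Mean}$$
$$\mathbb E_{\mathcal G}\Big|\,\overline{S_*(\theta_t)}-\frac2\eta+\overline{\Delta(\theta_t^\dagger)}\,\Big|\le C\Big(\frac{R^2}{\epsilon^2T}+\frac{R\sigma}{\epsilon^2\sqrt T}\Big),\tag{Single Run}$$
$$\mathbb E_{\mathcal G}\,\overline{|x_t|^2}=\overline{\delta^2(\theta_t^\dagger)}+O(R/T).\tag{Amplitude}$$

The proof is in Appendix D. Since $\Delta\asymp\sigma^2/\epsilon^2$, a single run exhibits the gap with vanishing relative error once $T\gg R^2/\sigma^2$. Such windows fit inside the horizon whenever $\sigma^2\gg\epsilon^4\ell$.

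At $\sigma^2\asymp\epsilon^3$, the condition is $T\gg1/\epsilon$. The gap then has order $\epsilon$, and for $T\asymp\mathscr T$ the error in (Mean) is $O(\epsilon^2)$.

If $\Sigma$ is proportional to $H$ on $\mathcal M$, as for label noise, then $\sigma_s=0$. In that case, with $k=1$, Theorem 2 proves the formula of [11] without its distributional hypotheses.

### 4.3 The Distribution of the Gap

**Theorem 3 (Strong Noise).** Let Assumptions 1–4 hold along a sequence $\epsilon\to0$ with $\sigma^2/\epsilon^3\to\infty$. Take windows with $R/\epsilon^2\ll T\ll\epsilon^{-2}$. Let $\mathsf t$ be uniform on the window and independent of SGD, and evaluate all landscape parameters at $\theta^\dagger_{t_0}$.

(a) For every $k$, we have $\mathbb P(S(\theta_{\mathsf t})<2/\eta)\to1$ and
$$(1-o(1))\,\frac{\eta\,\lambda_{\min}(U^\top\Sigma U)}{2\delta^2}\le\mathbb E_{\mathcal G}\Big[\frac2\eta-S(\theta_{\mathsf t})\Big]\le(1+o(1))\,\Delta.$$

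(b) For $k=1$ and every fixed integer $j\ge1$,
$$\mathbb E_{\mathcal G}\Big[\Big(\frac2\eta-S(\theta_{\mathsf t})\Big)^j\Big]=(1+o(1))\prod_{i=1}^j\frac{\eta\beta\,(\sigma_u^2+2i\,\sigma_s^2)}{4\alpha}.$$

The proof is in Appendix E. The products in (b) are the moments of the Gamma law with shape $1+\sigma_u^2/(2\sigma_s^2)$ and scale $\eta\beta\sigma_s^2/(2\alpha)$, or of a point mass if $\sigma_s=0$. The mean of this law is (1). Its *mode* is $\eta\beta\sigma_u^2/(4\alpha)$, the value found in [11].

## 5 The Mean-Field Error in the Predicted Dynamics

Fix $\beta>0$ and $\kappa$, and put $\alpha=\epsilon^2/\eta^2$. In the coordinates $\theta=(\hat x,\hat y/\sqrt\beta)$, the model (2) is exactly SGD on
$$L=\Big(\frac1\eta+\frac{\hat y}{2}\Big)\hat x^2+\frac\kappa6\hat x^3-\frac\alpha\beta\,\hat y.$$
Near the origin this loss satisfies Assumptions 1 and 2, with $\Gamma=\{\hat x=0\}$ and $\mathcal M=\{0\}$. We can therefore evaluate, in time average, the quantity that Assumption 7 of [11] requires to be $O(\epsilon^2\delta^2)=O(\epsilon^4)$.

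**Corollary 4 (Mean-Field Error).** In this model, let $\kappa=0$ and let the noise be i.i.d. Suppose Assumptions 3 and 4 hold with $\sigma^2=\epsilon^3$. Let $\bar{\mathbb E}$ denote $\mathbb E_{\mathcal G}$ of the average over $0\le t<\mathscr T$. Then
$$\bar{\mathbb E}\big[(1+\eta\hat y)^2\hat x^2\big]-(1+\eta\bar{\mathbb E}\hat y)^2\,\bar{\mathbb E}\hat x^2=2\eta^2\sigma_s^2+O(\epsilon^4).$$

*Proof.* We have $\mathbb E_t\hat x_{t+1}^2=(1+\eta\hat y_t)^2\hat x_t^2+\eta^2\sigma_u^2$. Telescoping as in (C.5) and using (Moments), the first term equals $\bar{\mathbb E}\hat x^2-\eta^2\sigma_u^2+O(\epsilon^4)$.

Since $S=2/\eta+\hat y+O(\hat x^2)$, Theorem 2 gives $\bar{\mathbb E}\hat y=-\Delta+O(\epsilon^2)$ and $\bar{\mathbb E}\hat x^2=\delta^2+O(\epsilon^3)$. The second term therefore equals $\bar{\mathbb E}\hat x^2-2\eta\delta^2\Delta+O(\epsilon^4)$. Subtract. ∎

When $\sigma_s^2\asymp\epsilon^3$, the neglected correlation has the same order as the term that produces the gap.

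## 6 Related Work

**Edge of Stability.** The self-stabilization equations and the constrained trajectory are due to Damian et al. [7]. The matrix $D$ is the oscillation covariance in the central flow of Cohen et al. [4]. Berthier [3] proposed the valley scaling and formally derived the self-stabilization system for several eigenvalues. Triggiano [13] proved averaging principles over macroscopic times, for GD on structured losses with a fixed unstable direction and for a phenomenological diffusion. These works describe the path of full-batch training, whereas Theorems 2 and 3 resolve the small displacement from that path caused by mini-batch noise.

**Sharpness under SGD.** The closest work is [11], which introduced the model (2) and found the $\sigma_u^2$ term in (1). Andreyev and Beneventano [2] identified a mini-batch curvature that saturates at $2/\eta$. Agarwala and Pennington [1] studied a small-batch threshold in high dimension. Schmid and Murray [12] derived moment equations under a Gaussian closure, in which curvature fluctuations lower the threshold. To our knowledge, formula (1) and the law in Theorem 3 are new.

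**Balance Identities and Thermostats.** Computing a mean from the drift of a quadratic function is classical. Kingman [10] used this method for queues, and our $\sigma_s^2$ term has the form of his heavy-traffic mean. Yaida [14] derived such identities for stationary SGD.

When $\sigma_s=0$, the diffusion approximation of (2) is the adaptive Langevin thermostat of Jones and Leimkuhler [9]. Its invariant law is a product of Gaussians, which explains why the mean-field closure succeeds in that case. Herzog [8] built a Lyapunov function for this thermostat, with a noise-driven correction in the unstable region. Our function $\Psi$ follows that idea. It must also handle discrete time, matrix-valued friction, and a range of noise levels.

## 7 Conclusion

In a smooth valley, an energy balance determines the sharpness gap of SGD. Noise along the sharpness gradient enters this balance with twice the weight of noise along the top eigenvector.

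Our results concern time averages, and the constants may depend on the dimension. We do not prolong the pathwise approximation of individual oscillations given in [11]. Hessians with eigenvalues of intermediate size remain open, as does the case $k\ge2$ with $\sigma^2\ll\epsilon^3$.

## A Cubic Expansion and Normal Form

We expand the loss to third order, as in [6, 7], and remove the nonresonant terms by a change of variables. Replacing $(f,h,\xi)$ by $(\eta f,\eta h,\eta\xi)$ and enlarging $K$, we assume $\eta=1$ in all appendices. Write $\theta^+=\theta-\nabla L(\theta)$, and $F^+=F(\theta^+)$ for any function $F$.

For $v\in T_p\Gamma$, the matrix $\Theta=U^\top\partial_vU$ is skew. Since $HU=U(2I+Y)$,
$$\partial_vY=Jv+Y\Theta-\Theta Y.\tag{A.1}$$
Hence $\mathcal M$ is a submanifold with tangent space $T_p\Gamma\cap\ker J$. If $q$ is the point of $\mathcal M$ nearest to $p$, then $|p-q|\le C|Y|$.

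Work in a small fixed compact neighborhood $\mathcal N$ of the trajectory, with all objects smooth on a larger neighborhood that contains every $\theta^+$. Let $v_{\mathcal M}$ be a smooth, compactly supported vector field that agrees there with $-\nabla_{\mathcal M}h$ on $\mathcal M$. Decompose
$$n=\theta-p=Ux+w,\qquad A=(I-H)(I-P-UU^\top).$$
By Assumption 1, $\|A\|_{\rm op}\le1-c$. Put
$$\varrho=|x|+|Y|+|w|+\epsilon,\qquad m=|x|^2+\epsilon^2,\qquad e_0=\varrho m+|w|^2.$$
We use $\varrho|x||w|\le Ce_0$ repeatedly.

**Lemma 5 (Normal Form).** There are functions
$$\tilde x=x+O(m+|x||w|),\qquad\tilde Y=Y+O(|x||w|),\qquad\tilde q=q+O(|x||w|),$$
with derivatives of each order bounded uniformly in $\epsilon$, such that $\partial\tilde x=U^\top+O(\varrho)$, $\partial\tilde Y=J+O(\varrho)$, and
$$\begin{aligned}
\tilde x^+&=-(I+\tilde Y)\tilde x+O(e_0),\\
\tilde Y^+&=\tilde Y+\tfrac12\beta\,(D-\tilde x\tilde x^\top)+O(e_0),\\
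\tilde q^+&=\tilde q+\epsilon^2v_{\mathcal M}(\tilde q)+O(e_0).
\end{aligned}$$
Moreover, $|w^+-Aw|+|p^+-p|\le C(m+|w|^2)$.

*Proof.* Taylor expansion at $p$ gives $\theta^+=p+(I-H)n+g$, where
$$g=-\tfrac12\nabla^3f[Ux,Ux]-\nabla^3f[Ux,w]-\epsilon^2\nabla h+O(e_0),\qquad|g|\le C(m+|w|^2).$$
The point $p+(I-H)n$ has coordinates $(p,-(I+Y)x,Aw)$. On the segment from this point to $\theta^+$, the differentials of $p$ and $x$ equal $P$ and $U^\top$ up to $O(\varrho)$. Thus
$$p^+=p+Pg+O(e_0),\qquad x^+=-(I+Y)x+U^\top g+O(e_0),\qquad w^+=Aw+O(|g|).$$
This proves the last claim. It also shows that every bilinear map $B(p)$ that is smooth in $p$ satisfies
$$B(p^+)[x^+,w^+]=-B(p)[x,Aw]+O(e_0).\tag{A.2}$$

For a smooth function $F$ on $\Gamma$, define
$$\tilde F=F-\partial F\big[P\,\nabla^3f[Ux,(I+A)^{-1}w]\big].$$
By (A.2), the increment of the correction cancels the mixed term in $g$. Since $P\nabla^3f[Ux,Ux]=J^*(xx^\top)$,
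$$\tilde F^+-\tilde F=-\partial F\big[\epsilon^2P\nabla h+\tfrac12J^*(xx^\top)\big]+O(e_0).$$
For $F=Y$, use (A.1) and $\alpha=\frac12\beta D$. For $F=q$, note that up to $O(|Y|)$ the differential $\partial q$ is the orthogonal projection onto $T_q\mathcal M$, which annihilates the range of $J^*(q)$.

Finally, let $N=U^\top\big(\frac12\nabla^3f[Ux,Ux]+\epsilon^2\nabla h(p)\big)$. It is even in $x$, so $N^+=N+O(e_0)$. Define
$$\tilde x=x+\tfrac12N+U^\top\nabla^3f[Ux,(I-A)^{-1}w].$$
Then (A.2) gives $\tilde x^+=-\tilde x-Yx+O(e_0)$. Replacing $Yx$, $xx^\top$ and $\epsilon^2v_{\mathcal M}(q)$ by their corrected versions costs $O(e_0)$. All corrections have differentials of size $O(\varrho)$, which gives the formulas for $\partial\tilde x$ and $\partial\tilde Y$. ∎

From now on, $x$ and $Y$ denote $\tilde x$ and $\tilde Y$. This changes $m$ and $\varrho$ by bounded factors, $|x|^2$ by $O(e_0)$, and $Y$ by $O(|x||w|+\epsilon^2|w|)$.

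**Lemma 6 (Energy and Trace).** Let $E=|x|^2+2\langle Y,\beta^{-1}Y\rangle$ and $G=2\langle\beta^{-1}I,Y\rangle$. Then
$$E^+-E=2\langle D,Y\rangle+O(\varrho e_0),\qquad G^+-G=\delta^2-|x|^2+O(e_0),$$
and $\frac12\nabla^2E=UU^\top+2Q+O(\varrho)$.

*Proof.* By Lemma 5, the two parts of $E$ change by $2x^\top Yx$ and $2\langle Y,D-xx^\top\rangle$, up to $O(\varrho e_0)$. Here we used $|Yx|^2+m^2\le C\varrho^2m$. The variation of $\beta$ contributes $O(|Y|^2|p^+-p|)=O(\varrho e_0)$. The terms $x^\top Yx$ cancel.

For $G$, use that $\beta$ is self-adjoint and that $|Y||p^+-p|=O(e_0)$. The Hessian of $E$ follows from the formulas for $\partial x$ and $\partial Y$. ∎

## B A Lyapunov Function for SGD

### B.1 Localization

Define
$$r=\sqrt{E+R^2},\qquad e=rm+|w|^2,\qquad\bar m=m+|w|^2,\qquad\Omega=\{\theta\in\mathcal N:r\le\ell^2R,\ |w|\le KR\}.$$
Assumption 4 gives
$$\epsilon\le R,\qquad\epsilon^4\le\sigma^2\le\epsilon^2R\le R^3,\qquad\ell^4R\to0.\tag{B.1}$$
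In particular, $\sigma\ell=o(\epsilon)$. On $\Omega$ we have $\varrho\le Cr$ and $e_0\le Ce\le C\bar m=o(R)$. Lemmas 5 and 6 give
$$|Y^+-Y|+|r^+-r|+r^{-1}\big||x^+|^2-|x|^2\big|\le C\bar m.\tag{B.2}$$
Also, $|\nabla^ir|\le Cr^{1-i}$ for $i\le3$. Let $\mathcal B$ be the ball of radius $\sigma\ell$ around $\theta^+$. Over $\{\theta\}\cup\mathcal B$, the value of $r$ varies by a factor $1+o(1)$, and $|x|/r$ and $Y/r$ vary by $o(1)$.

Let $\zeta$ be the first $t$ at which $\theta_t\notin\Omega$ or $|\xi_{t-1}|>\sigma\ell$. Put $\bar\xi_t=\xi_t\mathbf 1\{|\xi_t|\le\sigma\ell\}$. For $t<\zeta$ and $\theta=\theta_t$, define the drift
$$\mathcal A\Phi=\mathbb E_t\,\Phi(\theta^+-\bar\xi_t)-\Phi(\theta).$$

Call a quantity *negligible* if it is $O(\exp(-c\ell^2))$. By Assumption 3, truncation has negligible probability and changes the first two noise moments negligibly. All our test functions and their derivatives are bounded by powers of $1/\epsilon$, so we absorb negligible terms into the other errors. Taylor's theorem then gives
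$$\mathcal A\Phi=\Phi^+-\Phi+\tfrac12\langle\nabla^2\Phi(\theta^+),\Sigma(\theta)\rangle+O\big(\sigma^3\sup_{\mathcal B}|\nabla^3\Phi|\big).\tag{B.3}$$

If $|x|\le r/2$ and $r\ge2R$, then $2\langle Y,\beta^{-1}Y\rangle\ge r^2/2$, so $\|Y\|_{\rm op}\ge c'r$ for a constant $c'>0$. Since $c\epsilon^2I\preceq D\preceq C\epsilon^2I$, we can fix $a,c_0>0$ such that, in this region,
$$\|Y\|_{\rm op}\ge4ar,\qquad\text{and}\qquad\lambda_{\max}(Y)\le3ar\ \Longrightarrow\ \langle D,Y\rangle\le-2c_0\epsilon^2r.\tag{B.4}$$
Indeed, for $a\le c'/4$ the premise forces $\lambda_{\min}(Y)\le-c'r$, and then $\langle D,Y\rangle\le-c'r\lambda_{\min}(D)+3ar\operatorname{tr}D$.

### B.2 Escape from the Unstable Axis

Fix smooth functions $\phi,\chi_0:\mathbb R\to[0,1]$ such that:

- $\phi=0$ on $(-\infty,a]$ and $\phi=1$ on $[2a,\infty)$;
- $\chi_0=1$ on $(-\infty,1/64]$ and $\chi_0=0$ on $[1/16,\infty)$.

The spectral calculus makes $\phi$ a smooth map on $\mathrm{Sym}_k$. For $M\ge1$ and $c_*\in(0,1]$, define
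$$z=\frac{c_*\sqrt r}{\sigma}\,\phi(Y/r)\,x,\qquad\psi(z)=\log(1+|z|^2),$$
$$\chi=\chi_0(|x|^2/r^2)\,\chi_0(M^2R^2/r^2),\qquad\Psi=\frac{\epsilon^2\chi}{r}\,\psi(z).$$

**Lemma 7 (Escape).** There are constants $c_*,c_2,C>0$ and $c_3\in(0,1/10]$, independent of $M$, with the following property. Let
$$\mathcal U=\{r\ge10MR,\ |x|\le c_3r,\ \lambda_{\max}(Y)\ge3ar\}.$$
For $\epsilon<\epsilon_0(M)$ and $\theta\in\Omega$,
$$\mathcal A\Psi\ge c_2\epsilon^2\mathbf 1_{\mathcal U}-CM^{-1/2}m-CR^{-1/2}|w|^2.$$
Moreover, $0\le\Psi\le Cr/M$ and $\sigma|\nabla\Psi|\le C\epsilon\sqrt R$ on $\{\theta\}\cup\mathcal B$.

*Proof.* We may assume that $\chi$ does not vanish identically on $\{\theta\}\cup\mathcal B$. Then $|x|\le r/2$ and $r\ge2MR$ throughout this set. Put $\nu=\sqrt r/\sigma$, so that $|z|\le r\nu$. By (B.1), $r\nu\ge M^{3/2}$. The definition of $R$ gives
$$\frac{\epsilon^2\psi(z)}{r^2}\le\frac{\epsilon^2}{r^2}\Big[\log\Big(1+\frac{\epsilon^3}{\sigma^2}\Big)+3\log\frac r\epsilon\Big]\le\frac CM.\tag{B.5}$$
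This proves the bound on $\Psi$.

*Step 1: The gradient step.* Let $\omega(z)=|z|^2/(1+|z|^2)=1-\exp(-\psi(z))$, and put $z'=(I+Y)z$. The vector $z$ lies in the spectral subspace where $Y\succeq arI$. Hence $|z|^2\le(1-ar)|z'|^2$, and
$$\psi(z')-\psi(z)\ge-\log\big(1-ar\,\omega(z')\big)\ge ar\,\omega(z').$$

Since $\phi(Y/r)$ commutes with $Y$, Lemma 5 and (B.2) give
$$z^+=\sqrt{r^+/r}\,\Big[-z'+O\big(\nu e+\nu\bar m\,\mathbf 1_{k\ge2}\big)\Big].$$
The last error comes from the change in $\phi(Y/r)$. It is absent for $k=1$, because then (B.4) gives $\phi(Y^+/r^+)=\phi(Y/r)$.

The function $\psi$ is even and 1-Lipschitz, and $|\psi(\lambda z)-\psi(z)|\le2|\log\lambda|$ for $\lambda>0$. Also, $\omega$ is a 1-Lipschitz function of $\psi$. Therefore
$$\psi(z^+)-\psi(z)\ge ar\,\omega(z^+)-C\big(\bar m/r+\nu e+\nu\bar m\,\mathbf 1_{k\ge2}\big).$$

Multiply by $\epsilon^2\chi^+/r^+$. To bound the errors, use $\epsilon^2/r^2\le M^{-2}$ and $\epsilon^2\nu/r\le r^{-1/2}$. For $k\ge2$, use also $\epsilon^2\nu/r\le\sqrt{K\epsilon/r}\le CM^{-1/2}$. By (B.2), the factor $\chi/r$ changes by $O(\bar m/r^2)$, which costs $C\bar m/M$ by (B.5). Since $r=o(1)$, we obtain
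$$\Psi^+-\Psi\ge\frac{\epsilon^2\chi^+}{r^+}\,ar\,\omega(z^+)-CM^{-1/2}m-CR^{-1/2}|w|^2.\tag{B.6}$$

*Step 2: The noise step.* For $i\le3$, we have $|\nabla^iz|\le Cc_*\nu r^{1-i}$ and $|\nabla^i(\chi/r)|\le Cr^{-1-i}$. The derivatives of $\psi$ are bounded, $\psi(z)\le r\nu$, and $1/r\le\nu$. The product rule gives
$$|\nabla\Psi|\le\frac{C\epsilon^2\nu}{r},\qquad\nabla^2\Psi=\frac{\epsilon^2\chi}{r}(\partial z)^\top\nabla^2\psi\,\partial z+O\Big(\frac{\epsilon^2\nu}{r^2}\Big),\qquad|\nabla^3\Psi|\le\frac{C\epsilon^2\nu^3}{r}.$$
The first bound gives $\sigma|\nabla\Psi|\le C\epsilon^2/\sqrt r\le C\epsilon\sqrt R$. The two remainders contribute at most $C\epsilon^2(M^{-3/2}+\sqrt r)$ to (B.3).

Let $\Sigma_z=\partial z(\theta^+)\,\Sigma(\theta)\,\partial z(\theta^+)^\top$. Then $\|\Sigma_z\|_{\rm op}\le Cc_*^2r$, and at $z=z^+$,
$$\tfrac12\langle\nabla^2\psi,\Sigma_z\rangle=\frac{\operatorname{tr}\Sigma_z}{1+|z|^2}-\frac{2z^\top\Sigma_zz}{(1+|z|^2)^2}\ge(1-\omega)\operatorname{tr}\Sigma_z-Cc_*^2r\,\omega.$$
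Choose $c_*$ so that $Cc_*^2\le a/2$. Together with (B.6), the main terms of $\mathcal A\Psi$ are then at least
$$\frac{\epsilon^2\chi^+}{r^+}\Big[\frac{ar}{2}\,\omega(z^+)+\big(1-\omega(z^+)\big)\operatorname{tr}\Sigma_z\Big]\ge0.\tag{B.7}$$

*Step 3: Strict gain.* If $\theta\in\mathcal U$, then $\chi^+=1$ and $\phi(Y^+/r^+)$ has the eigenvalue 1. Moreover,
$$\partial z(\theta^+)=c_*\nu\big[\phi(Y^+/r^+)U^\top+O(c_3)+o(1)\big].$$
For small $c_3$, Assumption 3 gives $\operatorname{tr}\Sigma_z\ge c_*^2r/(2K)$. So the left side of (B.7) is at least $c_2\epsilon^2$. ∎

### B.3 The Drift Inequality

**Lemma 8 (Exponential Drift).** There is a function $W$ such that, for $\theta\in\Omega$, we have $\exp(cr/R)\le W\le\exp(Cr/R)$ on $\{\theta\}\cup\mathcal B$ and
$$\mathcal AW\le-\frac{c\,m}{R}\,W+\frac{C\epsilon^2}{R}.$$

*Proof.* Lemmas 5 and 6, formula (B.3), and the concavity of the square root give
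$$\mathcal Ar\le\frac{\langle D,Y\rangle}{r}+C\Big(e+\frac{\sigma^2}{r}\Big),\qquad\mathcal AG=\delta^2-|x|^2+O(e+\sigma^2),\tag{B.8}$$
$$\mathcal A|w|^2\le-c|w|^2+C(m^2+\sigma^2).$$
Choose $c_1>0$ so that $c_1\delta^2\le c_0\epsilon^2$ and $c_1|G|\le r/4$. Choose a constant $\Lambda$ so that $\Lambda c_2\epsilon^2\ge2c_0\epsilon^2+|\langle D,Y\rangle|/r$ everywhere. Neither choice depends on $M$. Set
$$V=r+c_1G+R^{-3/4}|w|^2-\Lambda\Psi.$$
For large $M$, we have $r/2\le V\le2r$ and $\sigma|\nabla V|\le C\epsilon\sqrt R$.

The negative term $-cR^{-3/4}|w|^2$ absorbs all other multiples of $|w|^2$. By (B.1), $rm+R^{-3/4}(m^2+\sigma^2)=o(m)$. Hence
$$\mathcal AV\le\Big[\frac{\langle D,Y\rangle}{r}+c_0\epsilon^2-c_1|x|^2-\Lambda c_2\epsilon^2\mathbf 1_{\mathcal U}\Big]+\frac{C\epsilon^2R}{r}+\big(CM^{-1/2}+o(1)\big)m.$$
Suppose $r\ge10MR$. There are three cases.

- If $|x|\le c_3r$ and $\lambda_{\max}(Y)<3ar$, the bracket is at most $-c_0\epsilon^2-c_1|x|^2$, by (B.4).
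- If $\theta\in\mathcal U$, the same bound holds by the choice of $\Lambda$.
- If $|x|>c_3r$, then $|x|\ge10c_3M\epsilon$, so the bracket is at most $-c_1m/2$ for large $M$.

Fixing $M$ large, we obtain on all of $\Omega$
$$\mathcal AV\le-cm+C\epsilon^2\,\mathbf 1\{r<10MR\}.$$

The variable $V(\theta^+-\bar\xi_t)-V(\theta^+)$ is bounded in absolute value by $C\epsilon\sqrt R\,|\xi_t|/\sigma$. After centering, it is therefore conditionally sub-Gaussian with variance proxy $C\epsilon^2R$. For $W=\exp(c_4V/R)$, this gives
$$W+\mathcal AW\le W\exp\Big(\frac{c_4}{R}\big[-cm+Cc_4\epsilon^2+C\epsilon^2\mathbf 1\{r<10MR\}\big]\Big).$$
Take $c_4$ small. The lemma follows because $\epsilon^2\le m=o(R)$, and because $W\le C$ when $r<10MR$. ∎

## C Complete Proof of the Coupling Theorem

*Step 1: Normal directions.* Put $\mathsf a_t=\mathbb E[W(\theta_t);t<\zeta]$ and $\mathsf b_t=\mathbb E[m_tW(\theta_t);t<\zeta]$. Let $\pi_t$ be the probability that $\zeta=t$, $|\xi_{t-1}|\le\sigma\ell$ and $r_t>\ell^2R$. Lemma 8 gives
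$$\mathsf a_{t+1}+\exp(c\ell^2)\,\pi_{t+1}\le\mathsf a_t-c\,\mathsf b_t/R+C\epsilon^2/R.$$
We have $\mathsf a_0\le C$ and $\mathsf b_t\ge\epsilon^2\mathsf a_t$. Induction and then summation give
$$\sup_t\mathsf a_t\le C,\qquad\sum_{t<\mathscr T}\mathsf b_t\le C,\qquad\sum_{t\le\mathscr T}\pi_t\ \text{ is negligible}.\tag{C.1}$$

*Step 2: Accumulated errors.* Let $\mathcal E$ be the event that $|\xi_t|\le\sigma\ell$ for all $t<\zeta\wedge\mathscr T$, and that the two martingales
$$\sum_{i<t\wedge\zeta}\partial G(\theta_i^+)\xi_i,\qquad\mathsf M_t=\sum_{i<t\wedge\zeta}\partial\tilde q(\theta_i^+)\xi_i$$
have norm at most $\sigma\ell\sqrt t$ for all $t\le\mathscr T$. By the sub-Gaussian Azuma inequality and a union bound, $\mathbb P(\mathcal E^c)$ is negligible.

Work on $\mathcal E$, with sums over $t<\zeta\wedge\mathscr T$. Lemma 5 gives
$$|w_{t+1}|\le(1-c)|w_t|+C(m_t+|\xi_t|).$$
The last term is $o(R)$, so $|w_{t+1}|\le KR$. Now square this recursion, multiply by $r_{t+1}^j=(1+o(1))r_t^j$, and sum. For $j=0,1$, we get
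$$\sum r_t^je_t\le C\Big(R^{j+2}+\sum r_t^{j+1}m_t+\sum r_t^j|\xi_t|^2\Big).\tag{C.2}$$
Since $\sum|\xi_t|^2\le C\ell^2R$, this gives $\sum e_t\le C\ell^2R\,(1+\sum m_t)$. Telescoping $G$ with Lemma 6 gives $\sum m_t\le C(1+\sum e_t)$. Hence $\sum e_t\le C\ell^2R$.

*Step 3: Tangential directions.* Let $Z_t=\tilde q(\theta_t)-\theta_t^\dagger$. By Lemma 5,
$$Z_{t+1}=Z_t+\epsilon^2\big[v_{\mathcal M}(\theta_t^\dagger+Z_t)-v_{\mathcal M}(\theta_t^\dagger)\big]-\partial\tilde q(\theta_t^+)\xi_t+O(e_t+|\xi_t|^2).$$
Grönwall's inequality gives, for $t\le\zeta\wedge\mathscr T$,
$$|Z_t|\le C\Big(R+\sum_{i<t}(e_i+|\xi_i|^2)+\max_{i\le t}|\mathsf M_i|\Big)\le C\big(R\ell^2+\sigma\ell\sqrt t\,\big)=o(1).\tag{C.3}$$
Since $|\theta_t-\tilde q(\theta_t)|\le Cr_t$, the iterate is still in $\mathcal N$ at time $\zeta\wedge\mathscr T$. So on $\mathcal E$, we can have $\zeta\le\mathscr T$ only if $r_\zeta>\ell^2R$.

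By (C.1), the event $\mathcal G=\mathcal E\cap\{\zeta>\mathscr T\}$ therefore has negligible complement. We have $\operatorname{dist}(\theta,\mathcal M)+|S-2|\le Cr$. This proves (Confinement), (Deviation) and the exponential moment bound.

*Step 4: Expectations.* From (C.1), (C.2) and $\sigma^2\mathscr T\le CR$,
$$\mathbb E_{\mathcal G}\sum_{t<\mathscr T}r_t^j\,(e_t+|\xi_t|^2+\sigma^2)\le CR^{j+1},\qquad j=0,1.\tag{C.4}$$
By Cauchy–Schwarz, a centered variable with polynomially bounded variance has negligible mean under $\mathbb E_{\mathcal G}$. Apply this to the martingale part of $\Phi(\theta_t)$, stopped at $\zeta$. Up to a negligible error,
$$\mathbb E_{\mathcal G}\,\overline{\mathcal A\Phi}=\frac1T\,\mathbb E_{\mathcal G}\big[\Phi(\theta_{t_0+T})-\Phi(\theta_{t_0})\big].\tag{C.5}$$

Doob's inequality, (C.3), (C.4) and Step 2 give
$$\mathbb E_{\mathcal G}|Z_t|\le C(R+\sigma/\epsilon),\qquad\mathbb E_{\mathcal G}|Z_t|^2\le C(\ell^4R^2+\sigma^2/\epsilon^2)\le CR.\tag{C.6}$$
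Linearizing the recursion for $Z_t$ and taking expectations,
$$|\mathbb E_{\mathcal G}Z_{t+1}|\le(1+C\epsilon^2)\,|\mathbb E_{\mathcal G}Z_t|+C\,\mathbb E_{\mathcal G}\big[\epsilon^2|Z_t|^2+e_t+|\xi_t|^2\big].$$
Thus $|\mathbb E_{\mathcal G}Z_t|\le CR$. This bound and (C.6) also hold for $\theta_t-\theta_t^\dagger=Z_t+O(r_t)$. A second-order expansion of $F$ at $\theta_t^\dagger$ completes the proof of Theorem 1. ∎

## D Proof of the Sharpness Gap Theorem

Let $\gamma(p)=\nabla^3f(p)[UDU^\top]/\delta^2\in\mathbb R^d$, which does not depend on $\epsilon$. Expanding the Hessian at $p$ gives, on $\Omega$,
$$S_*-2=\langle D,Y\rangle/\delta^2+\langle\gamma,n\rangle+O(r^2).$$
For $k=1$, this also uses that first-order perturbation of a simple eigenvalue has a quadratic remainder.

Let $H^{-1}$ denote the pseudoinverse of $H$, which is smooth on $\Gamma$. Define
$$\Phi=\frac{\epsilon^2}{2\delta^2}\,E-\epsilon^2\langle\gamma,H^{-1}n\rangle.$$
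The coefficient $\epsilon^2/\delta^2$ is a smooth function of $p$ that does not depend on $\epsilon$. Its variation in one gradient step costs $O(r^2\bar m)=O(re)$. Also, $n^+=(I-H)n+O(r^2)$ and $\epsilon^2r^2\le re$. Lemma 6 therefore gives
$$\Phi^+-\Phi=\epsilon^2(S_*-2)+O(re),\qquad\tfrac12\nabla^2\Phi=\frac{\epsilon^2}{2\delta^2}(UU^\top+2Q)+O(r).$$
Moreover, $|\Phi|\le Cr^2$, $|\nabla\Phi|\le Cr$ and $|\nabla^3\Phi|\le C$. By (B.3),
$$\mathcal A\Phi=\epsilon^2\big(S_*(\theta)-2+\Delta(\theta)\big)+O\big(r(e+\sigma^2)\big).$$

Sum over the window. On $\mathcal G$,
$$\epsilon^2T\,\big(\overline{S_*(\theta_t)}-2+\overline{\Delta(\theta_t)}\big)=\Phi(\theta_{t_0+T})-\Phi(\theta_{t_0})-\mathsf N+O\Big(\sum_tr_t(e_t+\sigma^2)\Big),$$
where
$$\mathsf N=\sum_{t=t_0}^{t_0+T-1}\mathbf 1\{t<\zeta\}\,\big[\Phi(\theta_t^+-\bar\xi_t)-\mathbb E_t\Phi(\theta_t^+-\bar\xi_t)\big].$$
By (C.1) and (C.4), the boundary terms and the error sum have absolute mean $O(R^2)$. The martingale sum satisfies $\mathbb E\mathsf N=0$ and $\mathbb E\mathsf N^2\le CTR^2\sigma^2$. This proves (Mean) and (Single Run) with $\Delta(\theta_t)$ in place of $\Delta(\theta_t^\dagger)$.

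Now $\|\Delta\|_{C^2}\le C\sigma^2/\epsilon^2\le CR$. By (Moments) and (C.6), replacing $\theta_t$ by $\theta_t^\dagger$ costs $O(R^2)$ in mean and $O(R^2+R\sigma/\epsilon)$ in absolute mean. Both fit within the stated errors, because $\epsilon^2T\le\tau$.

For (Amplitude), apply (C.5) to $G$. By (B.8), (C.4) and $|G|\le Cr$,
$$\mathbb E_{\mathcal G}\big[\overline{|x_t|^2}-\overline{\delta^2(\theta_t)}\big]=O(R/T).$$
Returning to the uncorrected $x$ costs $O(\mathbb E_{\mathcal G}\overline{e_t})=O(R/T)$. Replacing $\delta^2(\theta_t)$ by $\delta^2(\theta_t^\dagger)$ costs $O(\epsilon^2R)=O(R/T)$. This proves Theorem 2. ∎

## E Proof of the Strong Noise Theorem

Here $R\sim\sigma^2/\epsilon^2$ and $\epsilon=o(R)$. In this appendix, put $\hat x=x/\epsilon$ and $\hat Y=Y/R$. It suffices to prove the claims along a further subsequence of an arbitrary subsequence.

*Step 1: Compactness.* We may assume that $\theta^\dagger_{t_0}$ converges, and that the values at this point of
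$$\delta^2/\epsilon^2,\qquad U^\top\Sigma U/\sigma^2,\qquad\sigma_u^2/\sigma^2,\qquad\sigma_s^2/\sigma^2$$
converge to $\bar\delta^2$, $\bar\Sigma\succ0$, $\bar\sigma_u^2$ and $\bar\sigma_s^2$. By (Deviation) and $\epsilon^2T\to0$, the same limits hold at $\theta_t$, uniformly on $\mathcal G$ and over the window. From (C.4) and (Amplitude),
$$\mathbb E_{\mathcal G}\,e_{\mathsf t}\le CR/T=o(\epsilon^2),\qquad\mathbb E_{\mathcal G}|\hat x_{\mathsf t}|^2\to\bar\delta^2.\tag{E.1}$$

The variables $\hat Y_{\mathsf t}$ and $(S(\theta_{\mathsf t})-2)/R$ have a uniformly bounded exponential moment. So we may assume that the law of $(\hat x_{\mathsf t},\hat Y_{\mathsf t})$ given $\mathcal G$ converges to a probability measure $\mu$, with $\int|\hat x|^2d\mu\le\bar\delta^2$.

Weyl's inequality gives $S-2=\lambda_{\max}(Y)+O(|x|+|w|+\epsilon^2)$. By (E.1), the variable $(S(\theta_{\mathsf t})-2)/R$ therefore converges in law, and with all moments, to $\lambda=\lambda_{\max}(\hat Y)$ under $\mu$.

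*Step 2: The fast variable.* Let $\varphi(\hat x,\hat Y)$ be smooth, compactly supported and even in $\hat x$. We claim that, on $\mathcal G$ and over the window,
$$\mathcal A\varphi=R\Big[\langle\hat Y\hat x,\nabla_{\hat x}\varphi\rangle+\tfrac12\langle\bar\Sigma,\nabla_{\hat x}^2\varphi\rangle\Big]+o(R)+O(|w|^2/\epsilon).\tag{E.2}$$
This is trivial if $|w|^2>\epsilon$. Otherwise, $|x^+|\ge(1-o(1))|x|-C\epsilon$, while $|Y^+-Y|=o(R)$ and $\sigma\ell=o(\epsilon)$. So $\mathcal A\varphi$ and the bracket vanish unless $(\hat x,\hat Y)$ lies in a fixed bounded set.

On that set, $r\le CR$ and $m\le C\epsilon^2$. Lemma 5 gives
$$-\hat x^+=\hat x+R\hat Y\hat x+O(R\epsilon+|w|^2/\epsilon),\qquad\hat Y^+=\hat Y+O(\epsilon^2/R+|w|^2/\epsilon).$$
Insert these into (B.3), using evenness and $\epsilon^2/R=o(R)$. The second-order terms with a $\hat Y$ derivative are $O(\sigma^2/(\epsilon R))=o(R)$. The third-order term is $O(\sigma^3/\epsilon^3)=o(R)$. This proves (E.2).

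By (C.5), $\mathbb E_{\mathcal G}\overline{\mathcal A\varphi}=O(1/T)=o(R)$. With (E.1), this shows that the bracket in (E.2) has $\mu$-integral zero.

Take $\varphi=\hat x^\top F(\hat Y)\hat x\,\chi_0(\iota|\hat x|^2)$, where $F$ is smooth, compactly supported and $\mathrm{Sym}_k$-valued. Let $\iota\downarrow0$, using dominated convergence. Since $F$ is arbitrary, the matrix $X=\mathbb E_\mu[\hat x\hat x^\top\mid\hat Y]$ satisfies
$$\hat YX+X\hat Y+\bar\Sigma=0\qquad\mu\text{-almost surely}.$$
For a unit top eigenvector $v$ of $\hat Y$, this reads $2\lambda\,v^\top Xv=-v^\top\bar\Sigma v$. Hence $\lambda<0$ and $|\lambda|\operatorname{tr}X\ge\lambda_{\min}(\bar\Sigma)/2$. Cauchy–Schwarz gives
$$\int|\lambda|\,d\mu\ge\frac{\lambda_{\min}(\bar\Sigma)}{2\bar\delta^2}.$$
This proves the probability statement and the lower bound in (a). The upper bound follows from $S\ge S_*$ and (Mean).

*Step 3: The slow variable.* Let $k=1$, so that $\hat Y<0$ $\mu$-almost surely. Put $\hat E=2\hat Y^2/\beta$, and let $\Phi=\varphi(E/R^2)$ with $\varphi\in C_c^\infty(\mathbb R)$. The drift of $\Phi$ vanishes unless $r\le CR$. In that region,
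$$E/R^2=\hat E+O(|x|/R),\qquad\nabla E=4\beta^{-1/2}Ys+O(|x|+R^2).$$
Lemma 6 and (B.3) give
$$\frac{R^2}{\sigma^2}\,\mathcal A\Phi=\varphi'(\hat E)\big(2\bar\delta^2\hat Y+\bar\sigma_u^2+2\bar\sigma_s^2\big)+4\bar\sigma_s^2\,\hat E\,\varphi''(\hat E)+o(1)+O\Big(\frac{|x|}{R}+\frac e{\epsilon^2}\Big).$$
The errors vanish in mean by (E.1). By (C.5), the mean of the left side over the window is $O(R^2/(\sigma^2T))=o(1)$. So the two main terms together have $\mu$-integral zero.

Choose $\varphi$ with $\varphi'(y)=(y+\iota)^{(j-1)/2}\chi_0(\iota y)$ for $y\ge0$, and let $\iota\downarrow0$. All moments of $\hat Y$ are finite, so dominated convergence gives
$$2\bar\delta^2\int|\hat Y|^j\,d\mu=\big(\bar\sigma_u^2+2j\,\bar\sigma_s^2\big)\int|\hat Y|^{j-1}\,d\mu.$$
Induction on $j$, together with $R\sim\sigma^2/\epsilon^2$ and $\delta^2=2\alpha/\beta$, proves (b). ∎
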